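# Correlation Functions in Disordered Systems from Paths and Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brézin and Zee obtained the large $N$ correlation between the eigenvalues of a Gaussian hermitean matrix at two times by summing planar diagrams. We give a short proof of their formula, for $C^1$ test functions with polynomially bounded derivative, from the semicircle law and the Gaussian Poincaré inequality. Pythagoras' theorem shows that a Chebyshev polynomial of the matrix is close to a sum over self-avoiding paths. That sum is the gradient of a sum over cycles, whose correlations can be written down exactly. The current-current correlation follows. We also treat Wigner matrices with all moments finite, for $C^2$ test functions with polynomially bounded second derivative; there the formula needs a correction. Finally, paths and cycles give the correlation between the resolvents of two deterministic diagonal Hamiltonians with Gaussian disorder.

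## I. Introduction

Consider a Gaussian hermitean $N\times N$ matrix $\varphi(t)$ that depends on time or on an external parameter. Brézin and Zee [1] computed the correlation between the spectra of $X=\varphi(t)$ and $Y=\varphi(0)$, extending their equal-time result [2]. We refer to the equations of [1] as BZ(2.12) and so on. After rescaling, $X$ and $Y$ are centred and jointly Gaussian, with

$$
\mathbb E\,X_{ij}X_{kl}=\mathbb E\,Y_{ij}Y_{kl}=\frac{\delta_{il}\delta_{jk}}N,\qquad
\mathbb E\,X_{ij}Y_{kl}=q\,\frac{\delta_{il}\delta_{jk}}N. \tag{1.1}
$$

In [1], $q=e^{-u(t)}$. We allow any $q\in[-1,1]$.

We write $\operatorname{tr}=N^{-1}\operatorname{Tr}$. Covariances are bilinear, and $\operatorname{Var}F=\mathbb E|F-\mathbb EF|^2$. The Chebyshev coefficients of a function $f$ are

$$
f_k=\frac1\pi\int_0^\pi f(2\cos\alpha)\cos k\alpha\,d\alpha. \tag{1.2}
$$

We prove the following statements. The first is the main result of [1].

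**(1.) The two-time correlation.** *Assume (1.1). If $f,\tilde f\in C^1(\mathbb R)$ have polynomially bounded derivatives, then*

$$
\lim_{N\to\infty}\operatorname{Cov}\big(\operatorname{Tr}f(X),\operatorname{Tr}\tilde f(Y)\big)=\sum_{k\ge1}k\,q^kf_k\tilde f_k. \tag{1.3}
$$

*In particular, let $z,w$ be non-real, and let $G(z)$ be the root of $G+1/G=z$ with $|G|<1$. Then*

$$
\operatorname{Cov}\Big(\operatorname{Tr}\frac1{z-X},\operatorname{Tr}\frac1{w-Y}\Big)\to
\frac{q}{(1-qG(z)G(w))^2}\,\frac{G(z)^2}{1-G(z)^2}\,\frac{G(w)^2}{1-G(w)^2}. \tag{1.4}
$$

*For $q=e^{-u}$ with $u>0$, the limit (1.3) equals $\iint_{[-2,2]^2}f(\mu)\tilde f(\nu)K(\mu,\nu)\,d\mu\,d\nu$. Here, with $\mu=2\sin\theta$, $\nu=2\sin\phi$ and $|\theta|,|\phi|<\pi/2$,*

$$
-16\pi^2K=\frac1{\cos\theta\cos\phi}\left\{
\frac{1+\cosh u\cos(\theta+\phi)}{[\cosh u+\cos(\theta+\phi)]^2}
+\frac{1-\cosh u\cos(\theta-\phi)}{[\cosh u-\cos(\theta-\phi)]^2}\right\}. \tag{1.5}
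$$

*The same holds at $u=0$ if $f$ and $\tilde f$ have disjoint supports.*

Equations (1.4) and (1.5) are BZ(2.12) and BZ(2.18). The kernel $K$ is the smoothed $N^2\rho_c$ of [1], where smoothing means integration against fixed test functions.

**(2.) The current.** *For a stationary Gaussian process with continuous $u(t)\ge0$, the current-current correlation converges, as a distribution in energy and time, to the expression (3.3) below.* This is BZ(3.8) with its overall sign corrected.

**(3.) The Wigner class.** *Let $X,Y$ be hermitean, with the pairs $\sqrt N(X_{ij},Y_{ij})$, $i\le j$, independent. Let these pairs be distributed as $(\xi,\xi')$ for $i<j$ and as $(\zeta,\zeta')$ for $i=j$. Suppose these laws are centred, do not depend on $N$, and have all moments finite. Suppose also that $\mathbb E|\xi|^2=\mathbb E|\xi'|^2=1$ and that $(\xi,\xi')$ has the same law as its complex conjugate.*

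*Then, for $f,\tilde f\in C^2(\mathbb R)$ with polynomially bounded second derivatives, (1.3) holds with $kq^k$ replaced by*

$$
b_1=\mathbb E\,\zeta\zeta',\qquad b_2=2\operatorname{Cov}(|\xi|^2,|\xi'|^2),\qquad b_k=k(q^k+r^k)\quad(k\ge3), \tag{1.6}
$$

*where $q=\mathbb E\,\xi\overline{\xi'}$ and $r=\mathbb E\,\xi\xi'$.*

The universality asserted in [1] for this class does need correcting: if all entries are $\pm N^{-1/2}$, then $\operatorname{Tr}X^2$ does not fluctuate at all. The dependence on the fourth moment is well known [3].

**(4.) Deterministic plus random.** *Assume (1.1), and let $A,B$ be real diagonal matrices. The covariance of $\operatorname{Tr}(z-A-X)^{-1}$ and $\operatorname{Tr}(w-B-Y)^{-1}$ is given by (4.7) below, with error $O(N^{-1/2})$. The error is uniform in $A,B,q$ and in $|\operatorname{Im}z|,|\operatorname{Im}w|\ge\eta$, for each fixed $\eta>0$.* At $q=1$ this is BZ(4.7).

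Several rigorous routes to (1.3), or to its real symmetric version, are known. At equal times the Chebyshev form is due to Johansson [4], and Pastur [5] gave a proof by resolvent identities. At unequal times:

- Cabanal-Duvillard [6] uses stochastic calculus.
- Borodin [7] classifies pairs of closed walks, counts cycles with trees attached, and resums.
- Duits [8] uses the determinantal structure of non-colliding paths.
- Diaz, Jaramillo and Pardo [9] use Malliavin calculus and free Wigner integrals.

These works also prove central limit theorems, which we do not address.

The proof below needs no joint eigenvalue density, loop equation, freeness, or estimate of subleading graphs. Its only large $N$ input is the mean density of a single matrix. The two matrices meet only in one exact computation.

The link between Chebyshev polynomials, paths and cycles is not new. It underlies the enumeration of Anderson and Zeitouni [10] and Sodin's treatment by non-backtracking walks [11]. The closest statement to our (2.7) is due to Banerjee and Ma [12], who approximate Chebyshev traces of random graphs by signed cycles using Füredi–Komlós enumeration. Using the Poincaré inequality to enlarge the class of test functions is also standard [10]. What we have not found elsewhere is the argument (2.4)–(2.7), which replaces the enumeration by Pythagoras' theorem and one differentiation.

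Section II proves (1.), and (3.) for polynomials. Sections III and IV prove (2.) and (4.). The Appendix completes (3.) and discusses real symmetric matrices.

## II. Correlation at Two Times

For random matrices put $(M,M')=\mathbb E\operatorname{tr}MM'^*$ and $\|M\|^2=(M,M)$. Define the gradient of a function of a hermitean matrix by $dF=\operatorname{Tr}(\nabla F\,dX)$, so that $\nabla\operatorname{Tr}f(X)=f'(X)$.

We use two textbook facts. The first is the semicircle law in the mean [13]. For the ensembles of (1.) and (3.) and every polynomial $p$,

$$
\mathbb E\operatorname{tr}p(X)\to\int_{-2}^2p(\mu)\rho(\mu)\,d\mu,\qquad \rho(\mu)=\frac{\sqrt{4-\mu^2}}{2\pi}. \tag{2.1}
$$

Since all moments converge and the limit has compact support, (2.1) also holds for continuous functions of polynomial growth.

The second is the Poincaré inequality $\operatorname{Var}F\le\mathbb E\sum_a|\partial_aF|^2$ for a $C^1$ function of independent standard normal variables [14]. For the Gaussian matrix $X$ it reads

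$$
\operatorname{Var}F(X)\le\|\nabla F(X)\|^2. \tag{2.2}
$$

Define $T_k(2\cos\alpha)=2\cos k\alpha$ and $U_k(2\cos\alpha)=\sin((k+1)\alpha)/\sin\alpha$. The polynomials $U_k$ are both monic and orthonormal for $\rho$, and $T_k'=kU_{k-1}$.

For a walk $\omega=(i_0,\dots,i_k)$ write $X_\omega=X_{i_0i_1}\cdots X_{i_{k-1}i_k}$. A *path* is a walk with distinct vertices. Let

$$
(P_k)_{ij}=\sum_{\substack{\text{paths }\gamma:\,i\to j\\ \text{with }k\text{ steps}}}X_\gamma,\qquad
C_k=\sum_{i_1,\dots,i_k\ \text{distinct}}X_{i_1i_2}X_{i_2i_3}\cdots X_{i_ki_1}. \tag{2.3}
$$

Thus $P_0=1$ and $C_1=\operatorname{Tr}X$. Finally put $n_k=N(N-1)\cdots(N-k+1)/N^k$, which tends to $1$.

*Paths.* Let $\gamma$ be a path from $i$ to $j$ with $k$ steps, and let $\omega$ be any walk from $i$ to $j$ with at most $k$ steps. If $\omega$ misses an edge of $\gamma$, the corresponding entry occurs just once in $X_\omega\overline{X_\gamma}$, and the mean vanishes. If it misses none, it has no step to spare, so $\omega=\gamma$ and the mean is $N^{-k}$. Hence, for every monic polynomial $p$ of degree $k$,

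$$
(p(X),P_k)=(P_k,P_k)=n_{k+1}. \tag{2.4}
$$

So $U_k(X)-P_k$ is orthogonal to $P_k$. Pythagoras' theorem and (2.1) give

$$
\|U_k(X)-P_k\|^2=\mathbb E\operatorname{tr}U_k(X)^2-n_{k+1}\ \longrightarrow\ 1-1=0. \tag{2.5}
$$

*From paths to cycles.* Removing one of the $k$ factors from a term of $C_k$ leaves a path. Therefore

$$
\nabla C_k=kP_{k-1},\qquad\text{while}\qquad\nabla\operatorname{Tr}T_k(X)=kU_{k-1}(X). \tag{2.6}
$$

By (2.2) and (2.5),

$$
\operatorname{Var}\big(\operatorname{Tr}T_k(X)-C_k(X)\big)\le k^2\|U_{k-1}(X)-P_{k-1}\|^2\longrightarrow0. \tag{2.7}
$$

*Cycles.* A *cycle* is a nonempty sequence of distinct vertices, taken up to rotation and read as a closed walk. There are $N^kn_k/k$ cycles $c$ of length $k$, and $C_k=k\sum_cX_c$.

If $c$ and $c'$ have different sets of unoriented edges, then $X_c$ and $Y_{c'}$ are uncorrelated. Indeed, if the cycles share no edge, the two variables are independent. Otherwise the longer cycle (either one, if the lengths agree) has length at least three and has an edge that the other lacks. That centred entry occurs only once.

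If the edge sets agree, then $c'$ is $c$ or its reverse. For $k\ge3$, (1.1) gives covariance $0$ in the first case and $(q/N)^k$ in the second. For $k=1,2$ the two cases coincide, and $\operatorname{Cov}(X_{ii},Y_{ii})=q/N$, $\operatorname{Cov}(|X_{ij}|^2,|Y_{ij}|^2)=(q/N)^2$. Thus, exactly,

$$
\operatorname{Cov}\big(C_k(X),C_l(Y)\big)=\delta_{kl}\,k\,q^k\,n_k. \tag{2.8}
$$

In particular $\operatorname{Var}C_k\le k$. A polynomial $f$ equals $f_0+\sum_{k\ge1}f_kT_k$, so (2.7) and (2.8) prove (1.3) for polynomials.

*General test functions.* Integration by parts gives $\int f'U_{k-1}\rho=kf_k$. By (2.2), (2.1) and Parseval's identity,

$$
\limsup_N\operatorname{Var}\operatorname{Tr}f(X)\le\int|f'|^2\rho=\sum_{k\ge1}k^2|f_k|^2=:D(f)^2. \tag{2.9}
$$

Hence the series in (1.3), and every limit point of the covariance, is bounded in modulus by $D(f)D(\tilde f)$. Polynomials are dense for the seminorm $D$. This completes the proof of (1.3). ∎

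The closed forms follow by summing geometric series. With $G=G(z)$,

$$
\frac1{z-2\cos\alpha}=\frac G{1-G^2}\Big(1+2\sum_{k\ge1}G^k\cos k\alpha\Big). \tag{2.10}
$$

So $f(x)=1/(z-x)$ has $f_k=G^{k+1}/(1-G^2)$, and (1.3) becomes (1.4).

Next let $u>0$, $\mu=2\cos\alpha$ and $\nu=2\cos\beta$. Inserting (1.2) in (1.3) gives

$$
K=\frac{\sum_kke^{-ku}\cos k\alpha\cos k\beta}{4\pi^2\sin\alpha\sin\beta}
=\frac{S(\alpha+\beta)+S(\alpha-\beta)}{8\pi^2\sin\alpha\sin\beta}, \tag{2.11}
$$

where

$$
S(x)=\sum_{k\ge1}ke^{-ku}\cos kx=\frac{\cosh u\cos x-1}{2(\cosh u-\cos x)^2}.
$$

With $\alpha=\pi/2-\theta$ and $\beta=\pi/2-\phi$ this is (1.5).

If the supports are disjoint, we may let $u\downarrow0$ by dominated convergence, because both square brackets in (1.5) are at least $1-\cos(\theta-\phi)$. The kernel becomes

$$
K=-\frac1{2\pi^2(\mu-\nu)^2}\,\frac{4-\mu\nu}{\sqrt{(4-\mu^2)(4-\nu^2)}}, \tag{2.12}
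$$

which is BZ(1.16). All of statement (1.) is now proved.

*The Wigner class.* Equations (2.4)–(2.6) made no use of the Gaussian law. The argument for (2.8) also applies and gives $\delta_{kl}b_kn_k$, the term $r^k$ coming from $c'=c$. It remains to show that $F=\operatorname{Tr}T_k-C_k$ still has vanishing variance. We use the Efron–Stein inequality [14],

$$
\operatorname{Var}F\le\sum_{i\le j}\mathbb E\operatorname{Var}_{ij}F, \tag{2.13}
$$

where $\operatorname{Var}_{ij}$ is the variance over $X_{ij}$ with the other independent entries fixed.

Suppose first that $\xi$ and $\zeta$ have positive densities on $\mathbb C$ and $\mathbb R$. Consider polynomials $\psi$ of degree at most $k$ in the real coordinates of $\xi$, modulo constants. On this finite-dimensional space, $\operatorname{Var}\psi(\xi)$ and $\mathbb E|\operatorname{grad}\psi(\xi)|^2$ are positive definite quadratic forms, so they are comparable. The same is true for $\zeta$. By (2.13), the inequality (2.2) therefore holds for $F$ up to a factor independent of $N$, and $\operatorname{Var}F\to0$.

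In general, let $\Gamma$ be an independent Gaussian matrix normalised as in (1.1). The case just treated gives $\operatorname{Var}F(X\cos s+\Gamma\sin s)\to0$ for $0<s<\pi$. This variance is a trigonometric polynomial in $s$ of degree at most $2k$. Its value at $s=0$ is thus a fixed linear combination of its values at $4k+1$ points of $(0,\pi)$, and also tends to zero. This proves (3.) for polynomials.

Reference [1] also suggests that (1.5) persists for a non-quadratic potential $\operatorname{Tr}V(\varphi)$, while noting that its diagrams do not establish this. We make no such claim. For Dyson dynamics, the hydrodynamic calculation of [15] finds that $V$ does enter at unequal times.

## III. Correlation of Currents

For $q=e^{-u}$, and with the angles used above, put

$$
\Lambda=\log\frac{\cosh u+\cos(\theta+\phi)}{\cosh u-\cos(\theta-\phi)}
=4\sum_{k\ge1}\frac{q^k}k\sin k\alpha\sin k\beta. \tag{3.1}
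$$

The expansion follows from $\log(1-2q\cos x+q^2)=-2\sum_kq^k\cos(kx)/k$. At $u=0$ it holds in $L^2$. Since $\int_{-2}^2f'(\mu)\sin k\alpha\,d\mu=\pi kf_k$, we have

$$
\sum_{k\ge1}kq^kf_k\tilde f_k=\frac1{4\pi^2}\iint_{[-2,2]^2}f'(\mu)\tilde f'(\nu)\,\Lambda\,d\mu\,d\nu. \tag{3.2}
$$

Now let $\varphi(t)$ be a measurable stationary Gaussian process obeying (1.1), with $u(t)\ge0$ continuous. The eigenvalue current $J$ is defined by the conservation law

$$
\int f'(\mu)J(\mu,t)\,d\mu=\frac d{dt}\operatorname{tr}f(\varphi(t)).
$$

The derivative is taken in the sense of distributions, since $\varphi$ need not be differentiable. By stationarity $J$ has mean zero.

By (2.9), the covariance of $\operatorname{Tr}f(\varphi(t))$ and $\operatorname{Tr}\tilde f(\varphi(s))$ is bounded uniformly in $N,t,s$. It therefore converges to (3.2) as a distribution in $(t,s)$, and we may apply $\partial_t\partial_s$. On functions of $t-s$ this operator is $-\partial_t^2$. Hence

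$$
4\pi^2N^2\,\mathbb E\,J(\mu,t)J(\nu,0)\ \longrightarrow\ -\frac{\partial^2}{\partial t^2}
\log\frac{\cosh u(t)+\cos(\theta+\phi)}{\cosh u(t)-\cos(\theta-\phi)}, \tag{3.3}
$$

with the right side extended by zero outside $[-2,2]^2$. This proves (2.).

BZ(3.6) and BZ(3.8) are printed with the opposite sign. The sign in (3.3) is the one that agrees with BZ(2.18) and with the short-time formula BZ(3.9).

## IV. Adding a Deterministic Term

We return to (1.1) and add $A=\operatorname{diag}(a_i)$ to $X$ and a real diagonal $B$ to $Y$. Both deterministic terms are diagonal in [1] as well. The method is unchanged, except that paths and cycles now carry weights on their vertices.

Expansions of a resolvent in self-avoiding paths go back to Feenberg [16]. For $A=0$, an approximate inverse of the kind used below appears in Brennecke, Schertzer, Xu and Yau [17]. The cycle sum parallels the spin glass expansion of [18]. For $A=B$ and $q=1$, proofs of the covariance formula by martingale methods are in [19, 20].

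Throughout this section $|\operatorname{Im}z|,|\operatorname{Im}w|\ge\eta$, and implied constants depend only on $\eta$. Let $m=m(z)$ solve Pastur's equation [21],

$$
m=\frac1N\sum_ig_i,\qquad g_i=\frac1{z-a_i-m},\qquad\operatorname{Im}m\,\operatorname{Im}z<0. \tag{4.1}
$$

For $\operatorname{Im}z>0$, the map $m\mapsto N^{-1}\sum_ig_i$ sends the half-plane $\operatorname{Im}m<\frac12\operatorname{Im}z$ into a compact subset of itself. By the Schwarz–Pick lemma its iterates converge to a unique fixed point, which is holomorphic in $z$ by Vitali's theorem. The lower half-plane follows by conjugation.

Clearly $|g_i|,|m|\le1/\eta$. The imaginary part of (4.1) then gives

$$
\tau:=\frac1N\sum_i|g_i|^2=\frac{|\operatorname{Im}m|}{|\operatorname{Im}z|+|\operatorname{Im}m|}\le\frac1{1+\eta^2}. \tag{4.2}
$$

Summing over paths and cycles of all lengths, define the finite sums

$$
W_{ij}=\sum_{\gamma:\,i\to j}W_\gamma,\qquad W_\gamma=X_\gamma\prod_{l\in\gamma}g_l,\qquad L=\sum_cX_c\prod_{l\in c}g_l. \tag{4.3}
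$$

As in (2.6), $\nabla L=W$. We show that $W$ is close to $R=(z-A-X)^{-1}$.

A term of $(XW)_{ij}$ is a step from $i$ followed by a path to $j$. If that path avoids $i$, the result is a longer path, and these terms add up to $W_{ij}/g_i-\delta_{ij}$. Otherwise the walk returns to $i$ exactly once. It splits there into a cycle $c$ and a path $\gamma:i\to j$ whose only common vertex is $i$. Since $z-a_i=1/g_i+m$, we obtain the identity

$$
\big((z-A-X)W-1\big)_{ij}=\sum_{\gamma:\,i\to j}(m-S_\gamma)W_\gamma,\qquad
S_\gamma=\sum_{c:\ c\cap\gamma=\{i\}}X_c\prod_{l\in c\setminus\{i\}}g_l. \tag{4.4}
$$

The terms of the sum over $\gamma$ are orthogonal. To see this, multiply each entry above the diagonal by its own phase, which preserves the law of $X$. A monomial $X_\gamma$ or $X_cX_\gamma$ picks up the phases of the edges of $\gamma$, and of $c$ if $c$ has length at least three, each to the power $\pm1$. In this set of edges, $\gamma$ is the only path from $i$ to $j$. So monomials belonging to different $\gamma$ transform differently and are orthogonal.

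Moreover, $S_\gamma$ and $W_\gamma$ involve different entries and are independent. Only cycles of length two contribute to the mean of $S_\gamma$, which is $N^{-1}\sum_{l\notin\gamma}g_l$. By the computation leading to (2.8), the variables $X_c-\mathbb EX_c$ are orthogonal, with variance $N^{-|c|}$. If $\gamma$ has $k$ vertices, it follows that

$$
\mathbb E|m-S_\gamma|^2\le\frac{k^2}{N^2\eta^2}+\frac1N\sum_{s\ge0}\tau^s.
$$

The sum of $\mathbb E|W_\gamma|^2$ over all paths with $k$ vertices is at most $N\tau^k$. Multiplying (4.4) by $R$, whose operator norm is at most $1/\eta$, we get

$$
\|W-R\|^2\le\frac1{\eta^2}\sum_{k\ge1}\tau^k\Big(\frac{k^2}{N^2\eta^2}+\frac1{N(1-\tau)}\Big)=O(N^{-1}). \tag{4.5}
$$

Since $\operatorname{tr}W=m$, this incidentally proves Pastur's relation BZ(4.2).

Let $\Phi=-\operatorname{Tr}\log(z-A-X)$, with the principal branch, so that $\nabla\Phi=R$. By (2.2) and (4.5),

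$$
\operatorname{Var}\Phi\le\eta^{-2},\qquad\operatorname{Var}(\Phi-L)=O(N^{-1}).
$$

Define $h_i,\tilde L,\tilde\Phi$ from $w,B,Y$ just as $g_i,L,\Phi$ were defined from $z,A,X$. As in (2.8),

$$
\operatorname{Cov}(L,\tilde L)=\sum_{k\ge1}\frac{q^k}{kN^k}\sum_{i_1,\dots,i_k\ \text{distinct}}\ \prod_{s=1}^kg_{i_s}h_{i_s}.
$$

By (4.2) and Cauchy–Schwarz, $N^{-1}\sum_i|g_ih_i|\le(1+\eta^2)^{-1}$. Allowing equal indices therefore changes the $k$th term by at most $k(N\eta^2)^{-1}(1+\eta^2)^{1-k}$, and the whole sum by $O(N^{-1})$. With the notation $g^a\!\cdot h^b=N^{-1}\sum_ig_i^ah_i^b$ of [1], we conclude that

$$
\operatorname{Cov}(\Phi,\tilde\Phi)=-\log(1-q\,g\cdot h)+O(N^{-1/2}). \tag{4.6}
$$

The covariance and the logarithm are holomorphic in $z$ and $w$. Using (4.6) with $\eta/2$ in place of $\eta$, Cauchy's estimates allow us to apply $\partial_z\partial_w$. We have $\partial_z\Phi=-\operatorname{Tr}R$, and (4.1) gives $\partial_zg_i=-g_i^2/(1-g\cdot g)$. Hence

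$$
\begin{aligned}
&\operatorname{Cov}\Big(\operatorname{Tr}\frac1{z-A-X},\operatorname{Tr}\frac1{w-B-Y}\Big)\\
&\qquad=\frac{q\,(g^2\!\cdot h^2)(1-q\,g\cdot h)+q^2(g^2\!\cdot h)(g\cdot h^2)}{(1-q\,g\cdot h)^2\,(1-g\cdot g)\,(1-h\cdot h)}+O(N^{-1/2}).
\end{aligned} \tag{4.7}
$$

This proves (4.). Taking $A=B=0$ gives a second proof of (1.4), which does not even assume the semicircle law.

## Appendix

We first extend (3.) beyond polynomials. Let $\psi\in C^2(\mathbb R)$ be real, with $\psi''$ polynomially bounded and $|\psi'|,|\psi''|\le\varepsilon$ on $[-4,4]$. We claim that

$$
\limsup_N\operatorname{Var}\operatorname{Tr}\psi(X)\le C\varepsilon^2, \tag{A.1}
$$

where $C$ denotes constants depending only on the laws of the entries.

This suffices. By Weierstrass' theorem, any real $f$ allowed in (3.) is a polynomial plus such a $\psi$, with $\varepsilon$ as small as we like. Also $|b_k|\le Ck$, so the limiting series is continuous for the seminorm $D$.

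To prove (A.1), choose an even $n$ so large that $n^2(2/3)^n\le\varepsilon$ and that $v(x)=\varepsilon x^2+(x/3)^n$ satisfies $v''\ge|\psi''|$ on $\mathbb R$. Let $X+\Delta$ be the hermitean matrix obtained by resampling the entry $X_{ij}$, and put

$$
Q_\psi=\operatorname{Tr}\psi(X+\Delta)-\operatorname{Tr}\psi(X)-\operatorname{Tr}\psi'(X)\Delta.
$$

The trace of a convex function is a convex function of the matrix. Applied to $v\pm\psi$, this gives $|Q_\psi|\le Q_v$. Taking the variance over the new entry with $X$ fixed, and then averaging, we find

$$
\mathbb E\operatorname{Var}_{ij}\operatorname{Tr}\psi(X)\le\frac CN\,\mathbb E|\psi'(X)_{ij}|^2+2\,\mathbb E\,Q_v^2. \tag{A.2}
$$

Now $Q_v$ is $\varepsilon\operatorname{Tr}\Delta^2$ plus $3^{-n}$ times the sum of the traces of all words of length $n$ in $X,\Delta$ with $d\ge2$ letters $\Delta$. Each such trace is a sum of at most $2^d$ products. Each product consists of $d$ entries of $\Delta$ and $d$ entries of powers of $X$, the powers adding up to $n-d$.

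For integers $a\ge0$ and $p\ge1$, Jensen's inequality and permutation symmetry give

$$
\mathbb E|(X^a)_{kl}|^{2p}\le\mathbb E\big((X^{2a})_{kk}\big)^p\le\mathbb E(X^{2ap})_{kk}=\mathbb E\operatorname{tr}X^{2ap}\le2^{2ap}+o(1).
$$

By Hölder's inequality, the trace of each of the $\binom n2$ words with $d=2$ has $L^2$ norm at most $(C2^n+o(1))/N$. The words with $d\ge3$ contribute $o(1/N)$, since $n$ is fixed. Thus $N^2\,\mathbb EQ_v^2\le C\varepsilon^2+o(1)$, uniformly in $i,j$. Summing (A.2) over $i\le j$, and using (2.13) and (2.1), proves (A.1) and hence (3.).

Finally, take real symmetric Gaussian matrices, for which $\delta_{il}\delta_{jk}$ in (1.1) is replaced by $\delta_{il}\delta_{jk}+\delta_{ik}\delta_{jl}$. Then $r=q$, $\mathbb E\,\zeta\zeta'=2q$ and $\operatorname{Cov}(\xi^2,\xi'^2)=2q^2$. So (1.6) gives $b_k=2kq^k$ for every $k$. This is the factor of two found in the Appendix of [1]. For $k\ge3$ it arises because a cycle now correlates with both of its orientations.
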